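# The Clock Velocity Needed by the Molecular Timing Channel at Small Delay Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two ends of a molecular timing channel can learn when a slot starts from molecules sent by a common clock. Numerical evidence of Egan, Deng, Elkashlan and Duong suggests that these molecules need to drift little faster than the information molecule. We determine how far this conclusion extends. For fixed mean delay, distances and diffusion coefficient, we find the variance-constrained capacity to within a constant factor. The factor is uniform in both drift velocities, the delay variance $\varepsilon$, and the number of clock molecules. When the information drift is also fixed and $\varepsilon\to0$, the capacity has order $\varepsilon\log(1/\varepsilon)$ with perfect synchronization, but only order $\varepsilon$ with any fixed clock. In this limit, with one molecule per clock link, the least clock velocity that retains a fraction $\theta\in(0,1)$ of the synchronized capacity is asymptotic to $c_\theta\sqrt{\log(1/\varepsilon)}$. We identify $c_\theta$ exactly.

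## I. Introduction

Engineered cells and other small devices can coordinate by exchanging molecules through a fluid. When molecules are costly, it is attractive to place the message in the release time of a single molecule. In a drifting fluid, this gives the additive inverse Gaussian noise channel [2]. Capacity bounds for this channel that become tight at large mean delay or large drift are given in [3].

A release time is only meaningful relative to a shared origin. Egan et al. [1] modeled this origin by a global clock whose signals are themselves diffusing molecules, and bounded the capacity under mean and variance constraints on the delay. From plots of their upper bound, they concluded that the clock drift need not greatly exceed the information drift. Later, Farsad et al. [4] compared the error rates of synchronous and asynchronous timing schemes without drift. To our knowledge, the clock velocity needed to retain a given fraction of the synchronized capacity has not been determined.

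In this paper, we obtain matching lower and upper bounds on that velocity. Normalize the length of the information link and the diffusion variance to one, and fix the mean delay and the clock distances. Let $v_I$ and $v_C$ be the information and clock drifts, and write $w_I=1+v_I$ and $w_C=1+v_C$. For delay variance $\varepsilon\le1/2$, we show that the capacity is within a constant factor of
$$
\log\Big(1+\varepsilon\min\big\{w_C^3,\;w_Iw_C^2,\;w_I^2\big(w_I+\log\tfrac1\varepsilon\big)\big\}\Big).
$$
A clock with $v_C=v_I$ therefore retains a constant fraction of the synchronized capacity precisely when $\log(1/\varepsilon)=O(w_I)$. For fixed $v_I$ and $\varepsilon\to0$, no fixed clock does so, and we find the exact limiting fraction as a function of $v_C^2/\log(1/\varepsilon)$.

The loss comes from early arrivals. With perfect synchronization, a molecule that arrives before its nominal release time proves that it was sent early. With a molecular clock, the receiver's clock may instead have been late.

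The closest earlier results concern weak inputs to other channels. Ibragimov and Khas'minskii [5] relate weak-signal information to Fisher information. Verdú's capacity per unit cost [6] explains why one-sided noise can give an infinite slope at zero cost, but gives neither the growth rate nor estimates uniform in the channel. In the Poisson channel, dark current destroys a similar logarithmic gain [7]. We borrow from [7] the use of rare symbols, and of the duality bound [8] with a mixture output law. Hiding a time offset in link delays is a classical device in clock synchronization [9]. Our converse adds a rule for dividing the offset between two links according to the realized travel time, and this rule gives the sharp constant.

## II. System Model

### A. Network and Links

Choose units in which the transmitter-receiver distance and the diffusion variance $\sigma^2$ equal one. The time $T$ to travel a distance $\delta>0$ at drift $v\ge0$ has pdf
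$$
f_{\delta,v}(t)=\frac{\delta}{\sqrt{2\pi t^3}}\exp\Big(-\frac{(\delta-vt)^2}{2t}\Big),\qquad t>0. \tag{1}
$$
For $v>0$, its mean is $\delta/v$ and its variance is $\delta/v^3$. We also use the standard formulas [10]
$$
\begin{aligned}
\mathbb E[e^{sT}]&=e^{\delta(v-\sqrt{v^2-2s})},&& s\le v^2/2,\\
\delta^6\,\mathbb E[T^{-3}]&=y^3+6y^2+15y+15,&& y=\delta v.
\end{aligned}\tag{2}
$$

The clock is at distance $d_T>0$ from the transmitter and $d_R>0$ from the receiver. The three travel times are
$$
N\sim f_{1,v_I},\qquad E_T\sim f_{d_T,v_C},\qquad E_R\sim f_{d_R,v_C}.
$$
They are independent of each other, of the input, and across slots. We write $f$ and $F$ for the pdf and cdf of $N$.

### B. Channel Model and Capacity

As in [1], the transmitter waits for a time $X\ge0$ after its clock molecule arrives, and the receiver observes
$$
Z=\max\{X+E_T+N-E_R,\,0\}.
$$
For $m>0$, the capacity in nats is
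$$
C=\sup\{I(X;Z):\ \mathbb E[X]=m,\ \operatorname{Var}(X)\le\varepsilon\}.
$$
In the notation of [1], $\varepsilon=a-m^2$. Setting $E_T=E_R=0$ gives the synchronized capacity $C_{\rm sync}$. We treat it as the case $v_C=\infty$, with the convention $\infty\cdot0=0$.

We also consider a stronger system, in which the clock sends $M$ independent molecules on each clock link. Their travel times form vectors $\mathbf E_T$ and $\mathbf E_R$. The transmitter starts its slot at $\tau(\mathbf E_T)$, where $\tau$ is any measurable rule with $\tau(\mathbf e+s\mathbf 1)=\tau(\mathbf e)+s$. This condition says that the transmitter has no absolute time reference. The receiver observes all the signed differences
$$
\mathbf Y=(X+\tau(\mathbf E_T)+N)\mathbf 1-\mathbf E_R .
$$
Let $C_M$ be the supremum of $I(X;\mathbf Y)$ over $\tau$ and the same inputs. Then $C\le C_1$.

Throughout, $L=\log(1/\varepsilon)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote comparison up to positive constants that depend only on $m,d_T,d_R$, and $c$ denotes such a constant.

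## III. Variance-Constrained Capacity

We first give an upper and a lower bound. We then determine the order of the capacity, and finally the required clock velocity.

### A. Capacity Upper Bound

**Theorem 1 (Capacity upper bound).** *Let $\varepsilon,\eta\in(0,1/2]$ and $\rho=M\big(v_C^2/2+9/(8d_R^2)\big)$. Then*
$$
C_M\le\varepsilon\sup_{0<x\le m}\frac{\mathbb E\big[\min\{L,\ \rho\,(x-(1-\eta)N)^+\}\big]}{x^2}+K\eta^{-3}w_I^3\,\varepsilon, \tag{3}
$$
*where $K$ depends only on $m$. The same bound holds for $C_{\rm sync}$ with $\rho=\infty$.*

*Proof.* See Appendix A. ∎

To interpret (3), note that releasing a molecule $x$ early costs $x^2$. The molecule then arrives $(x-N)^+$ before its nominal release time. Since the clock may be late, each unit of this lead is worth at most about $\rho$ nats. The rarity of the symbol limits its total worth to about $L$ nats.

### B. Capacity Lower Bound

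A binary input gives a bound of the same form.

**Theorem 2 (Capacity lower bound).** *Let $0<x\le m$ and $q=\varepsilon/(\varepsilon+x^2)$. For every finite $\nu\in(0,v_C]$,*
$$
C\ge q\Big(\mathbb E\Big[\min\Big\{\log\frac1q,\ \frac{\nu^2}{2}(x-N)^+\Big\}\Big]-\Big(d_R+\frac{d_T}{2}\Big)\nu-\log2\Big). \tag{4}
$$

*Proof.* See Appendix B. ∎

### C. Capacity at All Drift Velocities

Define
$$
\Lambda_\infty=w_I^2(w_I+L),\qquad \Lambda_M=\min\{Mw_C^3,\ Mw_Iw_C^2,\ \Lambda_\infty\}.
$$

**Theorem 3 (Capacity within a constant factor).** *Fix $m,d_T,d_R>0$. Uniformly over $v_I,v_C\ge0$, $M\ge1$ and $0<\varepsilon\le1/2$,*
$$
C\asymp\log(1+\varepsilon\Lambda_1),\qquad C_M\asymp\log(1+\varepsilon\Lambda_M),\qquad C_{\rm sync}\asymp\log(1+\varepsilon\Lambda_\infty).
$$
*For $\varepsilon>1/2$, each capacity is within such a constant factor of its value at $\varepsilon=1/2$.*

*Proof.* See Appendix C. ∎

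The theorem includes the low velocities at which the upper bound of [1] diverges. It also covers high rates, where the one-bit lower bound of [1] saturates.

**Corollary 1.** *For $v_C\ge v_I$ and $0<\varepsilon\le1/2$,*
$$
\frac{C}{C_{\rm sync}}\asymp\min\Big\{1,\ \frac{w_C^2}{w_I(w_I+L)}\Big\}.
$$

*Proof.* The right side equals $\Lambda_1/\Lambda_\infty$. If $L\le w_I$, this ratio lies in $[1/2,1]$, and so does the ratio of the corresponding logarithms in Theorem 3. If $L>w_I$, then $\varepsilon\Lambda_\infty\le2L^3e^{-L}<3$, and $\log(1+y)\asymp y$ on $[0,3]$. ∎

Additional molecules and better processing do not remove this loss. At fixed $v_I$, Theorem 3 shows that $C_M/C_{\rm sync}$ has order $\min\{1,Mw_C^2/L\}$. This tends to zero with $\varepsilon$ for every fixed $M$ and finite $v_C$.

### D. Required Clock Velocity

At small variance, Theorems 1 and 2 agree in their leading constants. Define
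$$
\Psi(L,\kappa)=\sup_{0<x\le m}\frac{\mathbb E[\min\{L,\kappa(x-N)^+\}]}{x^2},\qquad
\Gamma=\max_{0<x\le m}\frac{F(x)}{x^2}.
$$

**Theorem 4 (Small-variance capacity).** *Fix $m,d_T,d_R>0$ and $v_I\ge0$. Let $B=\min\{L,v_C^2/2\}$. As $B\to\infty$, with no other relation between $\varepsilon$ and $v_C$,*
$$
C=\varepsilon\,\Psi(L,v_C^2/2)\,\big(1+O(B^{-1/4})\big).
$$
*In particular, $C_{\rm sync}\sim\Gamma\,\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$.*

**Corollary 2 (Sharp clock velocity).** *Fix the same parameters, and let $\Phi(\beta)=\Psi(1,\beta)/\Gamma$. Then $\Phi$ is a continuous increasing bijection from $[0,\infty)$ to $[0,1)$, and*
$$
\lim_{\varepsilon\to0}\ \sup_{v_C\ge0}\Big|\frac{C}{C_{\rm sync}}-\Phi\Big(\frac{v_C^2}{2L}\Big)\Big|=0. \tag{5}
$$
*Hence, for each $\theta\in(0,1)$, as $\varepsilon\to0$,*
$$
\inf\{v_C:\ C\ge\theta\,C_{\rm sync}\}\sim\sqrt{2\,\Phi^{-1}(\theta)\log(1/\varepsilon)}. \tag{6}
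$$

*Proof of both statements.* See Appendix D. ∎

## IV. Numerical Results

We illustrate (6) with $m=3$ and $v_I=1$, values also used in [1]. Let $Q$ be the Gaussian tail function, and put $G(x)=\mathbb E[(x-N)^+]$. For $x>0$,
$$
G(x)=(x-1)\,Q\Big(\frac{1-x}{\sqrt x}\Big)+(x+1)\,e^2\,Q\Big(\frac{1+x}{\sqrt x}\Big).
$$
Moreover, $\Psi(1,\beta)$ is the maximum of $\beta[G(x)-G(x-1/\beta)]/x^2$ over $0<x\le m$. Approximate evaluation gives $\Gamma\approx1.84$ and the following values.

| $\beta=v_C^2/(2L)$ | 1 | 3.6 | 10 |
|---|---|---|---|
| Limiting fraction $\Phi(\beta)$ | 0.18 | 0.50 | 0.74 |

Retaining half of the synchronized capacity thus requires $v_C\approx2.7\sqrt{\log(1/\varepsilon)}$ in the limit. The growth is slow, and it does not conflict with the plots in [1], which use $\varepsilon=m^2$. None of the proofs uses these values.

## V. Conclusion

For fixed mean delay and geometry, we determined the capacity of the molecular timing channel with synchronization error to within a constant factor at all drift velocities. A clock as fast as the information link retains a constant fraction of the synchronized capacity exactly when $\log(1/\varepsilon)=O(1+v_I)$. At fixed information drift and vanishing variance, the required velocity diverges according to (6). We have not optimized the constants in Theorem 3 or studied their dependence on the mean delay.

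## Appendix A: Proof of Theorem 1

We repeatedly use the duality bound [8]. If $P_u$ is the output law for input $u$, then the mutual information is at most $\mathbb E[D(P_U\|P^*)]$ for every output law $P^*$. We write $U=X-m$, so that $U\ge-m$ and $\mathbb E[U^2]\le\varepsilon$.

**Lemma 1.** *Let $T\sim f_{\delta,v}$ with $\delta\in\{1,d_T,d_R\}$, and let $V=-\log f_{\delta,v}$. Then*
$$
V'(t)\le\frac{v^2}{2}+\frac{9}{8\delta^2},\qquad V''(t)\le\frac{\delta^2}{t^3},\qquad \mathbb E[T^{-k}]\lesssim(1+v)^k\quad(k=1,2,3).
$$
*For $s\ge0$, we also have $D(T+s\,\|\,T)\lesssim(1+v)^3s^2$.*

*Proof.* The first two bounds follow from $V'(t)=v^2/2+3/(2t)-\delta^2/(2t^2)$. The third follows from (2) and Jensen's inequality. The divergence equals $\mathbb E[V(T+s)-V(T)]$. Since $\mathbb E[V'(T)]=-\int f_{\delta,v}'=0$, Taylor's theorem bounds it by $s^2\delta^2\mathbb E[T^{-3}]/2$. ∎

Reveal $\mathbf E_T$ to the receiver. It then suffices to treat the output $(U+N)\mathbf 1-\mathbf E$, where $\mathbf E=\mathbf E_R$. By Lemma 1, the pdf $g$ of $\mathbf E$ satisfies
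$$
\log\frac{g(\mathbf e)}{g(\mathbf e+r\mathbf 1)}\le\rho r,\qquad r\ge0,\ \mathbf e\in(0,\infty)^M. \tag{7}
$$

Define a reference density for a triple $(S,N',\mathbf E')$, with $S\in\{0,1\}$, by
$$
p^*(0,n,\mathbf e)=(1-\varepsilon)f(n)g(\mathbf e),\qquad
p^*(1,n,\mathbf e)=\frac{\varepsilon}{2m}\mathbb 1_{\{|n|<m\}}\,g(\mathbf e).
$$
Let $P^*$ be the induced law of $N'\mathbf 1-\mathbf E'$. For each $u$, we construct a triple from $(N,\mathbf E)$ such that
$$
N'\mathbf 1-\mathbf E'=(u+N)\mathbf 1-\mathbf E .
$$
Let $D_u$ be its divergence from $p^*$. Duality and data processing then give $I(X;\mathbf Y)\le\mathbb E[D_U]$.

*Late release.* For $u\ge0$, take the triple $(0,N+u,\mathbf E)$. Lemma 1 and $-\log(1-\varepsilon)\le2\varepsilon$ give
$$
D_u\le2\varepsilon+O(w_I^3u^2). \tag{8}
$$

*Early release.* Let $u=-x$ with $0<x\le m$. Divide $x$ into the two parts
$$
\phi(n)=\min\{x,(1-\eta)n\},\qquad r(n)=x-\phi(n)=(x-(1-\eta)n)^+.
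$$
The set $\{n>0:\rho r(n)>L\}$ is an interval $(0,n_0)$ with $0\le n_0\le2x$. Take
$$
(S,N',\mathbf E')=\begin{cases}(1,\ N-x,\ \mathbf E),&N<n_0,\\ (0,\ N-\phi(N),\ \mathbf E+r(N)\mathbf 1),&N\ge n_0.\end{cases}
$$
In the first case, $|N'|<m$. In the second, the map is injective because $n-\phi(n)=\max\{n-x,\eta n\}$ is strictly increasing, and its Jacobian is $1-\phi'(n)$ almost everywhere. A change of variables and (7) yield
$$
D_{-x}\le2\varepsilon+\mathbb E[\min\{L,\rho r(N)\}]+\mathbb E[\log(2mf(N));N<n_0]+\mathbb E[\ell(N);N\ge n_0], \tag{9}
$$
where, with $V=-\log f$,
$$
\ell(n)=V(n-\phi(n))-V(n)-\log(1-\phi'(n)).
$$

We bound the last two terms. Since $f(n)\le n^{-3/2}$, we have $\log(2mf(n))\le\log^+(2m)+1/n$. Also,
$$
\mathbb 1_{\{n<2x\}}\le4x^2/n^2. \tag{10}
$$
By Lemma 1, the third term of (9) is therefore at most $O(w_I^3x^2)$.

For the fourth term, $n-\phi(n)\ge\eta n$ and Taylor's theorem give
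$$
\ell(n)\le-\phi(n)V'(n)+\frac{x^2}{2\eta^3n^3}+\mathbb 1_{\{n<2x\}}\log\frac1\eta .
$$
The linear part has a nonpositive integral:
$$
-\int_{n_0}^\infty\phi V'f=\int_{n_0}^\infty\phi f'=-\phi(n_0)f(n_0)-\int_{n_0}^\infty\phi'f\le0 .
$$
The other two parts contribute $O(\eta^{-3}w_I^3x^2)$, by (10) and Lemma 1. Averaging (8) and (9) over $U$ proves (3).

For $C_{\rm sync}$, delete the coordinate $\mathbf E'$. With $\rho=\infty$, we have $r(n)=0$ for $n\ge n_0$, so the same proof applies. ∎

## Appendix B: Proof of Theorem 2

Let $X=m-x$ with probability $q$, and $X=m+\varepsilon/x$ otherwise. This input has mean $m$ and variance $\varepsilon$. Put
$$
\chi(z)=\min\{\log(1/q),\ \tfrac{\nu^2}{2}(m-z)^+\}.
$$
The Donsker–Varadhan inequality, $D(P\|P')\ge\mathbb E_P[\chi]-\log\mathbb E_{P'}[e^\chi]$, gives
$$
I(X;Z)\ge qD(P_{Z|X=m-x}\|P_Z)\ge q\big(\mathbb E[\chi(Z)\mid X=m-x]-\log\mathbb E[e^{\chi(Z)}]\big).
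$$
If $X>m$, then $(m-Z)^+\le E_R$. Hence, by (2),
$$
\mathbb E[e^{\chi(Z)}]\le q\cdot q^{-1}+\mathbb E[e^{\nu^2E_R/2}]\le2e^{d_R\nu}.
$$
If $X=m-x$, then $Z\le m-x+N+E_T$, and so
$$
\chi(Z)\ge\min\{\log(1/q),\ \tfrac{\nu^2}{2}(x-N)^+\}-\tfrac{\nu^2}{2}E_T .
$$
Finally, $\nu^2\mathbb E[E_T]/2\le d_T\nu/2$, which proves (4). ∎

## Appendix C: Proof of Theorem 3

Put $J=\min\{w_I^3,Mw_C^3\}$, and note that $1\le J\le\Lambda_M$. The argument also covers $C_{\rm sync}$, on taking $M=1$ and $w_C=\infty$ and omitting the clock variables.

### 1) Converse

For real $u$, let $P_u$ be the law of $\mathbf Y$ when $X=m+u$. An increase in $X$ has the same effect as an equal increase in $N$, or in every coordinate of $\mathbf E_T$. A decrease in $X$ has the same effect as an increase in every coordinate of $\mathbf E_R$. Lemma 1 and data processing therefore give
$$
D(P_u\|P_0)\lesssim Mw_C^3u^2,\qquad D(P_{u+s}\|P_u)\lesssim Js^2\quad(s\ge0). \tag{11}
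$$
The first bound and duality show that $C_M\lesssim\varepsilon Mw_C^3$.

For $\varepsilon\le1/2$, apply Theorem 1 with $\eta=1/2$. The expectation in (3) is at most $\min\{L,\rho x\}F(2x)$. Markov's inequality for $N^{-1}$ and $N^{-2}$ gives $F(2x)\lesssim\min\{w_Ix,w_I^2x^2\}$. Since $\rho\lesssim Mw_C^2$,
$$
C_M\lesssim\varepsilon\big(w_I^3+\min\{w_I^2L,\ Mw_Iw_C^2\}\big). \tag{12}
$$
In particular, $C_M\lesssim\varepsilon\Lambda_\infty$. We also have $C_M\lesssim\varepsilon Mw_Iw_C^2$. This follows from (12) if $w_C\ge w_I$, and from $C_M\lesssim\varepsilon Mw_C^3$ otherwise. Thus
$$
C_M\lesssim\varepsilon\Lambda_M. \tag{13}
$$

For a logarithmic bound, valid at every $\varepsilon$, let $\hat U=\lfloor\sqrt J\,U\rfloor$. Then
$$
I(U;\mathbf Y)\le H(\hat U)+I(U;\mathbf Y\mid\hat U).
$$
Given $\hat U=k$, use the reference law $P_{k/\sqrt J}$ and (11). This shows that the conditional information is $O(1)$.

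The geometric law maximizes entropy on the nonnegative integers at a given mean, so $H(\hat U)\le\log(2e(1+\mathbb E|\hat U|))$. Since $\mathbb E|U|\le\min\{\sqrt\varepsilon,2m\}$, we obtain
$$
C_M\lesssim\log(2+J\min\{\varepsilon,1\}). \tag{14}
$$
For $\varepsilon\le1/2$, the converse follows from (13) if $\varepsilon\Lambda_M\le1$, and from (14) otherwise. It applies to $C$ because $C\le C_1$.

The statement for $\varepsilon>1/2$ follows from (14), monotonicity in $\varepsilon$, and the lower bound below. From now on, $\varepsilon\le1/2$.

### 2) Equally spaced release times

Each node starts its slot at the arrival of its $\lceil M/2\rceil$-th clock molecule. Call these times $\hat E_T$ and $\hat E_R$. From $\mathbf Y$, the receiver can compute
$$
\hat Y=X+W,\qquad W=N+\hat E_T-\hat E_R .
$$
When $M=1$, all our decision thresholds will be positive. The decisions are then functions of $Z$, so the rates also bound $C$ from below.

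**Lemma 2.** *Let $\hat T$ be the $\lceil M/2\rceil$-th smallest of $M$ independent samples from $f_{\delta,v}$, where $\delta\in\{1,d_T,d_R\}$. Let $t_0$ be the median of $f_{\delta,v}$, and put $w=1+v$.*

*(a) For $0<r\le m$,*
$$
\Pr(|\hat T-t_0|>r)\le2\exp\big(-cM\min\{w^3r^2,w^2r\}\big).
$$

*(b) Some interval of length at most $\frac m4(Mw^3)^{-1/2}$ contains $\hat T$ with probability at least $c$. For $M=1$, it can be chosen inside $(0,m/4)$.*

*Proof.* See Appendix E. ∎

Let $\Delta=m/\sqrt J\le m$. Apply part (b) to each of the three independent terms of $W$, using a single sample for $N$. This gives a number $b$ and a constant $c_1>0$ with
$$
\Pr(b\le W<b+\Delta)\ge c_1 .
$$
When $M=1$, we can take $b\ge-m/4$.

For the two inputs $m\pm\Delta/2$, the probabilities of $\{\hat Y\ge m+\Delta/2+b\}$ differ by at least $c_1$. By Pinsker's inequality, using them equiprobably gives information at least $c_1^2/2$. Mix this input with the constant input $m$ to meet the variance constraint. By concavity, the resulting rate is $\gtrsim\min\{1,\varepsilon J\}$.

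Alternatively, use $k=\lceil\min\{\sqrt\varepsilon,m\}/\Delta\rceil$ equiprobable points, spaced by $\Delta$ and centered at $m$. They lie in $[m/2,3m/2]$ and meet the variance constraint. Decode the point $x$ when $\hat Y\in[x+b,x+b+\Delta)$. This succeeds with probability at least $c_1$, so Fano's inequality gives a rate of at least $c_1\log k-\log2$.

Since $k\gtrsim\sqrt{\varepsilon J}$, the better of these two rates is
$$
\gtrsim\log(1+\varepsilon J). \tag{15}
$$

### 3) Rare early releases

Put
$$
A=\min\{L,\ Mw_C^3/w_I^2,\ Mw_C^2/w_I\},
$$
so that $\Lambda_M\le w_I^3+w_I^2A$. Let $K_0\ge1$ be a sufficiently large constant. If $A\le K_0w_I$, then $\Lambda_M\le(1+K_0)J$, and (15) finishes the proof. We therefore assume that $A>K_0w_I$.

Use the binary input of Appendix B with $x=\min\{m,16/w_I\}\asymp1/w_I$. We have $F(x/4)\gtrsim1$. This follows from Markov's inequality when $w_I\ge\max\{2,16/m\}$, and from compactness otherwise. Since $L>K_0w_I$, a large $K_0$ ensures $\varepsilon/x^2\le e^{-L/2}$. Hence
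$$
q\asymp\varepsilon w_I^2,\qquad q\le e^{-A/2}.
$$

Let $t_T$ and $t_R$ be the medians of the two clock laws, and put $\xi=(\hat E_T-t_T)-(\hat E_R-t_R)$. Lemma 2(a) with $r=x/8$ gives
$$
\zeta:=\Pr(|\xi|>x/4)\le4e^{-cA}.
$$
Declare an early release when $\hat Y<m+t_T-t_R-x/2$. For $M=1$, this threshold is positive, because $w_C^2>K_0$ implies $t_R\le2d_R/v_C<m/2$.

An early release is detected with probability $\alpha\ge F(x/4)(1-\zeta)\gtrsim1$. A false alarm has probability at most $\zeta$. Keeping only the early symbol's divergence and applying data processing, we obtain a rate of at least
$$
q\Big(\alpha\log\frac1{q+\zeta}-\log2\Big)\gtrsim\varepsilon w_I^2A\ge\frac{\varepsilon\Lambda_M}{2}\ge\frac12\log(1+\varepsilon\Lambda_M),
$$
provided that $K_0$ is large enough. ∎

## Appendix D: Proofs of Theorem 4 and Corollary 2

In this appendix, constants may also depend on $v_I$. Put $\kappa=v_C^2/2$, assume $B\ge16$, and write
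$$
\psi(x;L,\kappa)=\mathbb E[\min\{L,\kappa(x-N)^+\}]=\int_0^LF(x-s/\kappa)\,ds. \tag{16}
$$
For $x\le m$, the integrand vanishes when $s\ge\kappa m$, so $\psi(x;L,\kappa)\lesssim BF(x)$. On the other hand,
$$
\psi(m;L,\kappa)\ge\min\{L,\kappa m/2\}F(m/2)\gtrsim B .
$$
The function $F(x)/x^2$ is bounded and tends to zero as $x\to0$. Thus $\Psi(L,\kappa)\asymp B$, and the supremum is attained at some $x^*$ bounded away from zero, uniformly in $L$ and $\kappa$.

*Upper bound.* The expectation in (3), with $M=1$, equals
$$
\int_0^LF\Big(\frac{x-s/\rho}{1-\eta}\Big)\,ds .
$$
The integrand is nonzero on a set of length $O(B)$. Since $f(t)\lesssim t$, we have $F(y/(1-\eta))-F(y)\lesssim\eta y^2$ for $y\ge0$. Theorem 1 therefore gives
$$
C/\varepsilon\le\Psi(L,\rho)+O(\eta B+\eta^{-3}).
$$
For finite $\kappa$, we have $\Psi(L,\rho)\le(\rho/\kappa)\Psi(L,\kappa)=\Psi(L,\kappa)+O(1)$. For $\kappa=\infty$, the two values coincide. Taking $\eta=B^{-1/4}$ proves the upper bound.

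*Lower bound.* Apply Theorem 2 with $x=x^*$ and $\nu^2/2=\kappa':=\min\{\kappa,B^{4/3}\}$. The subtracted terms in (4) are $O(B^{2/3})$. Also,
$$
q=\frac{\varepsilon}{(x^*)^2}(1+O(\varepsilon)),\qquad \log\frac1q\ge L-O(1),\qquad\varepsilon\le e^{-B}.
$$
If $\kappa'<\kappa$, then $B=L$. Since $f$ is bounded, in that case
$$
\psi(x^*;L,\kappa')\ge LF(x^*-L^{-1/3})\ge\psi(x^*;L,\kappa)-O(B^{2/3}).
$$
In either case, $C/\varepsilon\ge\Psi(L,\kappa)-O(B^{2/3})$. Together with $\Psi(L,\infty)=\Gamma L$, this proves Theorem 4. ∎

*Proof of Corollary 2.* Formula (16) gives $\Phi(\beta)\le m\beta$. For $0<\beta<\beta'$,
$$
\Phi(\beta)<\Phi(\beta')\le(\beta'/\beta)\Phi(\beta).
$$
The strict inequality follows by evaluating (16) at a maximizer for $\beta$, since $F$ is strictly increasing on $(0,\infty)$. Hence $\Phi$ is continuous and strictly increasing. Clearly $\Phi\le1$, and evaluation at a maximizer for $\Gamma$ shows that $\Phi(\beta)\to1$ as $\beta\to\infty$.

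Since $\Psi(L,\kappa)=L\Psi(1,\kappa/L)$, Theorem 4 proves (5) on the range $v_C\ge L^{1/4}$. On the remaining range, both terms in (5) are $O(L^{-1/2})$, by Theorem 3 and $\Phi(\beta)\le m\beta$. Finally, (6) follows from (5) and the strict monotonicity of $\Phi$. ∎

## Appendix E: Proof of Lemma 2

Let $T\sim f_{\delta,v}$ and $p=\Pr(T\le t_0+s)$. We first show that
$$
4p(1-p)\le\exp\big(-c\min\{w^3s^2,w^2|s|\}\big),\qquad|s|\le m. \tag{17}
$$
Note that $4p(1-p)\le e^{-(2p-1)^2}$. For $v>0$, write $\mu=\delta/v$ and $\varsigma^2=\delta/v^3$. Choose a constant $v_0\ge1$ such that $11\varsigma\le\mu/2$ for $v\ge v_0$.

For $0\le v\le v_0$, the median depends continuously on $v$. By compactness, the density is bounded below on a neighborhood of $t_0$ of fixed radius. Hence $|2p-1|\gtrsim|s|$ for $|s|\le m$, and (17) follows.

For $v>v_0$, the mean-median inequality gives $|t_0-\mu|\le\varsigma$. Formula (1) gives $f_{\delta,v}(t)\gtrsim1/\varsigma$ when $|t-\mu|\le11\varsigma$. This proves (17) for $|s|\le10\varsigma$.

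Now let $|s|>10\varsigma$, and put $t=t_0+s$ and $y=|t-\mu|\ge0.9|s|$. If $t\le0$, then $p=0$. Otherwise, the Chernoff bound from (2), with parameter $(v^2-\delta^2/t^2)/2$, gives
$$
\min\{p,1-p\}\le e^{-R},\qquad R=\frac{v^2y^2}{2t}\ge\frac14\min\Big\{\frac{y^2}{\varsigma^2},\ v^2y\Big\}.
$$
Here $R\ge20$, because $y\ge9\varsigma$ and $v^2\varsigma=\mu/\varsigma\ge22$. Thus $4p(1-p)\le e^{-R/2}$, which completes the proof of (17).

If $|\hat T-t_0|>r$, then at least $M/2$ samples exceed $t_0+r$, or at least $M/2$ are below $t_0-r$. Part (a) follows from (17) and the binomial bound
$$
\Pr(\mathrm{Bin}(M,p)\ge M/2)\le(4p(1-p))^{M/2},\qquad p\le1/2 .
$$

For part (b), put $s_0=(Mw^3)^{-1/2}$. At $r=K_1s_0$ with $K_1\ge1$, the quantity $M\min\{w^3r^2,w^2r\}$ is at least $K_1$. Fix $K_1$ so that $2e^{-cK_1}\le1/2$.

Suppose that $Mw^3$ exceeds a sufficiently large constant. Then $r\le m$, so $|\hat T-t_0|\le r$ with probability at least $1/2$. When $M=1$, we also have $t_0+r<m/4$. Divide $[t_0-r,t_0+r]\cap(0,\infty)$ into $\lceil8K_1/m\rceil$ equal parts, and choose the most probable part.

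Otherwise, $M$ and $v$ are bounded. By compactness, all $M$ samples lie in $(0,ms_0/4)$ with probability bounded below, so this interval suffices. ∎
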